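\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{array}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\K}{\mathbb K}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Rate $\frac{1}{3}$ Index Coding: Fractional Contractions and Linear Codes for Alignment Graphs of Treewidth Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a scalar index code, two precoding vectors are either proportional or independent. Lalitha and Krishnan used this alternative to find configurations that forbid scalar rate $\frac13$, and they obtained feasible problems by contracting edges of the alignment graph. We ask what becomes feasible when an edge may be contracted only in part, as in a vector linear code. We show that their forbidden pair of successive triangular interference configurations has a binary rate $\frac13$ code of block length two. We then answer the question for every groupcast problem whose alignment graph, or whose incidence graph of messages and interfering sets, has treewidth at most three. For these problems, the rate vectors of linear codes are exactly the rational points of a polytope which is the same over all finite fields and is given by a linear program of polynomial size. In particular, their vector linear rate $\frac13$ feasibility can be decided in polynomial time. In contrast, scalar rate $\frac13$ feasibility is NP-hard for outerplanar alignment graphs, even if the field may be chosen freely.
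\end{abstract}

\section{Introduction}
In index coding \cite{BiK}, a source serves by a single broadcast several receivers which know some of its messages and demand others. The best scalar linear code is described by a minrank \cite{BBJK}, and over a fixed field it is NP-hard to decide whether length three suffices \cite{Pee}. In the interference alignment formulation \cite{MCJ,Jaf}, a linear code assigns a subspace to every message, and a demanded subspace must avoid the span of its interference. Two messages which interfere together at some receiver are joined in the \textit{alignment graph}.

Exact results in terms of this graph are known when it is very simple. Jafar \cite{Jaf} studied the symmetric capacity when every component has no cycles or no forks. Sun and Jafar \cite{SuJ} extended the solved class to certain problems whose cycles do not overlap. They also found instances with six and seven alignment edges where Shannon inequalities are not tight, and whose linear capacity $\frac{5}{13}$ they obtained from the Ingleton inequality. For scalar codes of rate $\frac13$, Krishnan and Lalitha \cite{PrL,LK} gave necessary conditions and sufficient conditions which apply to graphs with many overlapping cycles. These conditions do not meet.

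The arguments of \cite{LK} treat an alignment edge in one of two ways. Either it is \textit{contracted}, so that its ends receive the same vector, or its ends span a plane. The subspaces of a vector linear code can instead share any fraction of their dimension. We ask whether the forbidden configurations of \cite{LK} survive such partial contractions, and exactly which rates partial contractions achieve. Our contributions are the following.
\begin{itemize}
\item \textit{A forbidden configuration becomes feasible:} The configuration shown in \cite[Example 1]{LK} to have no scalar rate $\frac13$ code has a rate $\frac13$ code of block length two over every field (Example \ref{ex:stic}, Section \ref{subsec:example}).
\item \textit{Necessary and sufficient condition at treewidth three:} We define \textit{fractional contractions} for problems whose alignment graph, or more generally some \textit{support graph}, has treewidth at most three. A rational rate vector is achieved by a linear code if and only if it comes from a fractional contraction in which every demand is far enough from its interference (Theorem \ref{thm:nec}, Section \ref{sec:nec}, and Theorem \ref{thm:suff}, Section \ref{sec:suff}).
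\item \textit{The linear capacity region:} For the same problems, this region is a rational polytope, does not depend on the field, and is described by a linear program of polynomial size (Corollary \ref{cor:lp}).
\item \textit{Hardness of ordinary contraction:} For outerplanar alignment graphs, it is NP-hard to decide whether a scalar rate $\frac13$ code exists over some field, and also whether the sufficient condition of \cite{LK} holds (Theorem \ref{thm:hard}, Section \ref{sec:hard}).
\end{itemize}

Treewidth three covers the classes of alignment graphs from \cite{Jaf,SuJ} named above, the two instances of \cite{SuJ}, all series-parallel graphs, and the successive triangular and square pyramid configurations of \cite{LK}. It places no restriction on which demands conflict with which interfering sets. Our converse is for linear codes only, whereas \cite{Jaf,SuJ} also prove converses for nonlinear codes.

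Several ingredients come from earlier work. Our converse is the alignment chain bound of \cite{MCJ,Jaf}, applied to sums and intersections of precoding spaces. Achievability uses the classification of four subspaces \cite{GP} and the min-max theorem for noncommutative rank \cite{FR,IQS}. Generic gluing of subspaces along a tree decomposition of width two is used in \cite[Appendix A]{Pl} to realize graph metrics. The four subspace problem enters a different capacity question in \cite{Sun}, where the cross-ratio of four lines affects the answer. A main step here is to show that cross-ratios have no effect on ours. The algorithms of \cite{Tw} concern the treewidth of the side-information graph, which is unbounded in our class.

\textit{Notations:} We write $[1:n]$ for $\{1,\dots,n\}$ and $\spn{\cdot}$ for linear span. A finite field is denoted by $\mathbb F$ and its algebraic closure by $\K$. For subspaces, $XY$ is short for $X\cap Y$, and $X^t=X\otimes\K^t$. We put
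\[
d(X,Y)=\dim X-\dim XY=\dim(X+Y)-\dim Y .
\]
This function is not symmetric, but it satisfies $d(X,Y)\le d(X,Z)+d(Z,Y)$. The algebra of linear maps of $E$ which map each of $A,B,\dots$ into itself is $\End(E;A,B,\dots)$. A property holds for \textit{generic} parameters if it holds on a nonempty Zariski open subset of an irreducible parameter set.

\section{Review of Linear Index Coding} \label{sec:review}
A groupcast index coding problem $\mathbb I$ has messages ${\cal W}=[1:n]$ and a list of \textit{conflicts} $(k,I)$, where $k\in{\cal W}$ and $I\subseteq{\cal W}\setminus\{k\}$. The conflict $(k,I)$ stands for a receiver which demands $k$ and knows all messages outside $I\cup\{k\}$. The set $I$ is an \textit{interfering set}. Every message is demanded, and conflicts $(k,\emptyset)$ are not listed.

\begin{definition}[Linear index code]
A linear code over $\mathbb F$ consists of subspaces $V_1,\dots,V_n$ of ${\mathbb F}^N$, $N\geq 1$, such that $V_k\cap V(I)=0$ for every conflict $(k,I)$, where $V(I)=\sum_{i\in I}V_i$. Its rate vector is $(\dim V_k/N)_{k\in{\cal W}}$. It is a rate $\frac13$ code of block length $t$ if $N=3t$ and every $V_k$ has dimension $t$. It is scalar if in addition $t=1$.
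\end{definition}

The \textit{linear capacity region} over $\mathbb F$ is the closure of the set of these rate vectors. The \textit{alignment graph} joins two messages if they lie in a common interfering set. The next definition allows us to treat large interfering sets as well.

\begin{definition}[Support graph] \label{def:support}
Let $\cal S$ be a family of nonempty subsets of $\cal W$ which contains all singletons. A graph on $\cal S$ is a support graph of $\mathbb I$ if the following hold.
\begin{itemize}
\item Every $S\in{\cal S}$ with $|S|\ge2$ is the union of those of its neighbours which are proper subsets of $S$.
\item Every interfering set $I$ is the union of the members of some clique ${\cal J}_I$.
\end{itemize}
\end{definition}

The alignment graph is a support graph. So is the \textit{incidence graph}, whose vertices are the singletons and the distinct interfering sets of size at least two, each such set being joined to its elements.

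A graph has treewidth at most three if it is a subgraph of a \textit{$3$-tree}, that is, of a graph built from $K_4$ by repeatedly joining a new vertex to a triangle. If the graph has at least four vertices, such a $3$-tree on the same vertex set can be found in polynomial time \cite{Bod}. Adding edges preserves Definition \ref{def:support}, and we may add messages which occur in no conflict. We therefore take a support graph of treewidth at most three to be a $3$-tree.

We call its $4$-cliques \textit{bags} and its triangles \textit{triples}. Joining each bag to its four triples gives a tree. The bags and triples containing a given vertex form a subtree, and every clique lies in a bag.

\section{Prior Results on Rate $\frac13$ Codes and on Subspaces} \label{sec:prior}
We first recall two notions from \cite{LK}. Six messages $(1,\dots,6)$ form a \textit{successive triangular interference configuration} (STIC) if the sets $\{1,2,3\}$, $\{2,4,5\}$, $\{3,5,6\}$ interfere at messages outside the six, and the conflicts among the six are
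\[
(6,\{1,2\}),\ (6,\{2,4\}),\ (4,\{1,3\}),\ (4,\{3,6\}),\ (1,\{4,5\}),\ (1,\{5,6\}).
\]
In a scalar rate $\frac13$ code, $V(\{2,4,5\})$ has dimension two and $V(\{2,3,5\})$ does not \cite[Lemma 1]{LK}. Hence no such code exists if both $(1,2,3,4,5,6)$ and $(7,4,2,8,5,9)$ are STICs \cite[Example 1]{LK}.

A \textit{contraction} repeatedly identifies the ends of an alignment edge which are not in conflict. It is \textit{maximal} if no such edge remains. By \cite[Theorem 4]{LK}, a scalar rate $\frac13$ code exists over a large field if some maximal contraction satisfies three conditions on its \textit{Xtype-2 sets}. These sets are built from triples of messages which interfere together, so the conditions are vacuous if no interfering set has three elements.

We now state the linear algebra that we use, all over $\K$. Let $\ell_\lambda=\spn{(1,\lambda)}$ and $\ell_\infty=\spn{(0,1)}$ be the lines of $\K^2$.

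\begin{fact}[Three subspaces \cite{Ded,GP}] \label{fact:three}
For subspaces $A,B,C$ of $E$ there is a decomposition
\begin{equation} \label{eq:three}
E=(P\otimes\K^2)\oplus\bigoplus_{J\subseteq\{A,B,C\}}E_J
\end{equation}
in which each of $A,B,C$ is the sum of the $E_J$ whose index contains it, together with $P\otimes\ell_0$, $P\otimes\ell_\infty$, $P\otimes\ell_1$ respectively. Every expression formed from $A,B,C$ by sums and intersections is identically equal to one of $28$ expressions. Up to permutation, these are
\begin{align}
&ABC,\quad AB,\quad AB+AC,\quad AB+AC+BC, \label{eq:low}\\
&A(B+C),\quad A(B+C)+BC,\quad A,\quad A+BC, \label{eq:mid}\\
&(A+B)(A+C)(B+C),\quad (A+B)(A+C),\quad A+B,\quad A+B+C. \label{eq:high}
\end{align}
\end{fact}

We call these expressions, together with $0$ and $E$, the \textit{terms} of $(A,B,C)$. The dimensions of $P$ and of the $E_J$ are linear functions of those of $E$, $A$, $B$, $C$, $AB$, $AC$, $BC$, $ABC$ and $A+B+C$. Thus these nine numbers determine the triple up to isomorphism.

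A \textit{quadruple} is a system $(E;A,B,C,D)$ of four subspaces. We call it \textit{complementary} if any two of the four are complements in $E$. An example is $H_\lambda=(\K^2;\ell_0,\ell_\infty,\ell_1,\ell_\lambda)$ with $\lambda\notin\{0,1,\infty\}$.

\begin{fact}[Four subspaces \cite{GP}; see also \cite{CB}] \label{fact:four}
Every quadruple is a direct sum of indecomposable quadruples of the following types.
\begin{itemize}
\item[(a)] Complementary quadruples.
\item[(b)] Up to a permutation of the subspaces, one quadruple in $\K^N$ for each $N\ge1$. With $f_1=e_1$ and $f_i=e_{i-1}+e_i$, the spaces $A,B$ are spanned by the $e_i$ of odd and even index, and $D,C$ by the $f_i$ of odd and even index, respectively.
\item[(c)] One quadruple for each dimension vector $(N;a_1,\dots,a_4)$ with $N\ge1$, $\sum_i(2a_i-N)^2=4$ and $\sum_ia_i\ne2N$.
\end{itemize}
A quadruple $M$ of type (c) has no self-extensions. Hence for every $t$ the quadruples isomorphic to $M^t$ form an open subset of the product of four Grassmannians. For $M$ of type (b) or (c) with dimension vector $(N;a_1,\dots,a_4)$, and every $\lambda\notin\{0,1,\infty\}$, we have $\dim\Hom(H_\lambda,M)=\max(0,\sum_ia_i-2N)$.
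\end{fact}

We call a direct sum of quadruples of types (b) and (c) \textit{discrete}.

\begin{fact}[Noncommutative rank \cite{FR}, {\cite[Theorem 1.5]{IQS}}] \label{fact:nc}
Let $\cal B$ be a linear space of maps between two finite dimensional spaces over $\K$. Let $c$ be the maximum of $\dim L-\dim{\cal B}L$ over subspaces $L$ of the domain, where ${\cal B}L$ is the span of all images of $L$. For some $t\ge1$, and hence for all its multiples, the least dimension of the kernel of an element of ${\cal B}\otimes M_t(\K)$ is $tc$.
\end{fact}

The cited statements are for square matrices. The general case follows by adding zero rows or columns.

\section{A Necessary Condition Based on Fractional Contractions} \label{sec:nec}
\subsection{A forbidden configuration with a vector linear code} \label{subsec:example}
\begin{example} \label{ex:stic}
Take the two STICs $(1,2,3,4,5,6)$ and $(7,4,2,8,5,9)$. Let their six interfering triples interfere at six further messages, with no other conflicts. Over any field, assign the following planes of ${\mathbb F}^6$.
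\[
\begin{array}{lll}
V_1=\spn{e_2,e_5}, & V_2=\spn{e_1,e_2}, & V_3=\spn{e_2,e_3},\\
V_4=\spn{e_1,e_4}, & V_5=\spn{e_1,e_3}, & V_6=\spn{e_3,e_6},\\
V_7=\spn{e_2+e_4,e_5}, & V_8=\spn{e_3+e_4,e_6}, & V_9=\spn{e_2+e_3,e_5+e_6}.
\end{array}
\]
The table lists the two interference spaces of each demand $k$ inside a STIC. Both meet $V_k$ in $0$.
\[
\begin{array}{c|ll}
k & \multicolumn{2}{c}{V(I)}\\ \hline
6 & \spn{e_1,e_2,e_5} & \spn{e_1,e_2,e_4}\\
4 & \spn{e_2,e_3,e_5} & \spn{e_2,e_3,e_6}\\
1 & \spn{e_1,e_3,e_4} & \spn{e_1,e_3,e_6}\\
9 & \spn{e_1,e_2,e_4,e_5} & \spn{e_1,e_3,e_4,e_6}\\
8 & \spn{e_1,e_2,e_4,e_5} & \spn{e_1,e_2,e_3,e_5+e_6}\\
7 & \spn{e_1,e_3,e_4,e_6} & \spn{e_1,e_2,e_3,e_5+e_6}
\end{array}
\]
Each of the six interfering triples spans four dimensions, and we give a complement of its span to the message at which it interferes. This is a rate $\frac13$ code of block length two, although no scalar rate $\frac13$ code exists.
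\end{example}

Here every edge of the first STIC is contracted by one half. Yet $V_2,V_4,V_5$ share a line, while $V_2,V_3,V_5$ do not. So the dimensions of pairwise intersections do not describe a partial contraction completely. We next introduce the data which we use instead.

\subsection{Profiles of four subspaces}
\begin{definition}[Profile]
The terms of a quadruple $M=(E;A,B,C,D)$ are the terms of its four triples, together with $A+B+C+D$. Its profile $\pi(M)$ is the vector of the numbers $\dim(X+Y)$, over all pairs of terms $X,Y$.
\end{definition}

A profile includes each $\dim X$, determines each $d(X,Y)$ linearly, and is additive under direct sums. In a complementary quadruple, sums and intersections produce only $0,A,B,C,D,E$. Its profile is therefore $m\pi_0$, where $\dim E=2m$ and $\pi_0=\pi(H_\lambda)$.

We need two lemmas before we can describe all profiles. In the decomposition (\ref{eq:three}), define the \textit{pencil} of $(A,B,C)$ by
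\[
X_\lambda=(AB+AC+BC)\oplus(P\otimes\ell_\lambda),\qquad \lambda\in\K\cup\{\infty\}.
\]
All its members have the same dimension. Checking each summand gives
\begin{gather}
X_0=A(B+C)+BC,\qquad X_\infty=B(A+C)+AC,\qquad X_1=C(A+B)+AB, \label{eq:special}\\
X_\lambda=\{a+\lambda b:\ a\in A,\ b\in B,\ a+b\in C\}\qquad(\lambda\notin\{0,1,\infty\}). \label{eq:pencil}
\end{gather}
So the pencil does not depend on the decomposition, and it respects direct sums. We say that the three terms in (\ref{eq:special}) \textit{belong to} $A$, $B$ and $C$ respectively.

\begin{lemma} \label{lem:inv}
A subspace $X$ which is invariant under $\End(E;A,B,C)$ is either the value of a term of $(A,B,C)$, or equals $X_\lambda$ for some $\lambda\notin\{0,1,\infty\}$.
\end{lemma}
\begin{IEEEproof}
The algebra contains $\End(P)\otimes1$ and each $\End(E_J)$, extended by zero. Hence $X$ is the sum of some of the $E_J$ and of $P\otimes\ell$, for a subspace $\ell$ of $\K^2$.

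If $X$ contains a nonzero $E_J$, then it contains the intersection of the members of $J$ (which is $E$ if $J=\emptyset$). Indeed, any map from $E_J$ into this intersection, extended by zero, lies in the algebra. Similarly, any pair $(a,b)\in A\times B$ with $a+b\in C$ defines a homomorphism from $(\K^2;\ell_0,\ell_\infty,\ell_1)$ to $(E;A,B,C)$. Suppose that $P\neq0$ and $\ell_\lambda\subseteq\ell$. Then $X$ contains $A(B+C)$, $B(A+C)$ or $C(A+B)$ if $\lambda=0,\infty$ or $1$ respectively, and it contains $X_\lambda$ otherwise.

If $P=0$ or $\ell\in\{0,\ell_0,\ell_\infty,\ell_1,\K^2\}$, this shows that $X$ is a sum of terms, and so a term. Otherwise $P\ne 0$, $\ell=\ell_\lambda$ with $\lambda\notin\{0,1,\infty\}$, and $X\supseteq X_\lambda$. In that case $X$ contains none of $A,B,C$, and hence no nonzero $E_J$ with $|J|\le1$. Thus $X=X_\lambda$.
\end{IEEEproof}

The next lemma says how far two subspaces can be separated by a product of generic moves.

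\begin{lemma} \label{lem:move}
Let $U,Y$ be subspaces of $E$, and let ${\cal A}_1,\dots,{\cal A}_s$ be subalgebras of $\End(E)$ containing the identity. Let $\Delta$ be the minimum of
\[
d(U,Z_1)+d(Z_1,Z_2)+\dots+d(Z_s,Y)
\]
over all sequences in which $Z_i$ is ${\cal A}_i$-invariant. For all sufficiently divisible $t$ and generic invertible $g_i\in{\cal A}_i\otimes M_t(\K)$,
\[
\dim\left(U^t\cap g_1\cdots g_sY^t\right)=t(\dim U-\Delta).
\]
\end{lemma}
\begin{IEEEproof}
Let $\cal B$ be the space of maps $U\oplus E^{\oplus(s-1)}\oplus Y\to E^{\oplus s}$ of the form
\[
(x_0,\dots,x_s)\mapsto(p_ix_{i-1}-q_ix_i)_{i\in[1:s]},\qquad p_i,q_i\in{\cal A}_i .
\]
Suppose that a subspace $L$ of the domain has coordinate projections $L_0,\dots,L_s$. Then ${\cal B}L=\bigoplus_iZ_i$, where $Z_i={\cal A}_i(L_{i-1}+L_i)$ is invariant, and
\[
L\subseteq L^*:=UZ_1\oplus Z_1Z_2\oplus\dots\oplus Z_sY .
\]
Conversely, for any invariant $Z_i$ we have ${\cal B}L^*\subseteq\bigoplus_iZ_i$. The number $c$ of Fact \ref{fact:nc} is therefore the maximum of $\dim L^*-\sum_i\dim Z_i$, which is $\dim U-\Delta$.

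The least kernel dimension $tc$ is attained on an open set, so it is attained with all $p_i,q_i\in{\cal A}_i\otimes M_t(\K)$ invertible. For such a choice, put $g_i=p_i^{-1}q_i$. The kernel is then isomorphic to $U^t\cap g_1\cdots g_sY^t$. Hence $tc$ is the least dimension of this intersection, and the least value is the generic one.
\end{IEEEproof}

\begin{lemma} \label{lem:cone}
There is a finite list of integer vectors $\pi_1,\dots,\pi_q$, not depending on $\K$, with the following properties. Each of them is the profile of a discrete quadruple over $\K$, and every profile over $\K$ is a nonnegative combination of $\pi_0,\pi_1,\dots,\pi_q$.
\end{lemma}
\begin{IEEEproof}
The quadruples of types (b) and (c) fall into finitely many series $M_N$, in each of which the dimension vector increases in steps of $\delta=(2;1,1,1,1)$. It suffices to show that $\pi(M_N)$ does not depend on $\K$, and that
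\begin{equation} \label{eq:period}
\pi(M_{N+2})=\pi(M_N)+\pi_0\quad\text{for large }N .
\end{equation}

\textit{Type (b).} Let $F_j=\spn{e_1,\dots,e_j}$, with $F_0=0$. We have $AD=F_1$, and all other pairwise intersections are $0$. Each pairwise sum is $F_{N-1}$ or $F_N$, according to the pair and the parity of $N$. By (\ref{eq:low})--(\ref{eq:high}), each term therefore has one of the forms
\[
F_i,\qquad (S\cap F_j)+F_i,\qquad F_j,
\]
where $i\in\{0,1\}$, $j\in\{N-1,N\}$ and $S\in\{A,B,C,D\}$. The form, $S$, $i$ and $N-j$ depend only on the term and the parity of $N$. On $H_\lambda$, terms of the three forms take the values $0$, $S$ and $\K^2$ respectively. Each of these spaces is spanned by some of the vectors $e_1,\dots,e_N,f_1,\dots,f_N$, whose matrix is totally unimodular. So the profile does not depend on $\K$.

Let $N\ge3$, and let $X,Y$ be terms. If $X+Y$ is $0$ or a line on $H_\lambda$, then on $M_N$ it has the first or the second form. Its dimension grows by $0$ or $1$, respectively, when $N$ grows by $2$. If $X+Y=\K^2$ on $H_\lambda$, then $X+Y\supseteq F_{N-2}$ on $M_N$, because the four spaces $S\cap F_{N-1}$ form the quadruple of type (b) in dimension $N-1$. The codimension of $X+Y$ can then be read in $F_N/F_{N-2}$, so it depends only on the parity of $N$. This proves (\ref{eq:period}).

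\textit{Type (c).} The isomorphism class of $M=M_N$ is open, so its subspaces are in general position. Thus
\begin{gather*}
\dim AB=\max(0,a_1+a_2-N),\qquad \dim ABC=\max(0,a_1+a_2+a_3-2N),\\
\dim(A+B+C)=\min(N,a_1+a_2+a_3),
\end{gather*}
and likewise for the other pairs and triples. These values determine the dimensions of all terms of each triple.

Now let $X$ be a term of $(A,B,C)$ and $Y$ a term of $(A,B,D)$. For generic invertible $g\in\End(E;A,B)\otimes M_t(\K)$, the quadruple $(A^t,B^t,C^t,gD^t)$ is isomorphic to $M^t$, by Fact \ref{fact:four}. In it, our two terms take the values $X^t$ and $gY^t$. By Lemma \ref{lem:inv} applied to $(A,B,0)$, the invariant subspaces of $\End(E;A,B)$ are $0,AB,A,B,A+B,E$. Lemma \ref{lem:move} with $s=1$ now gives
\begin{equation} \label{eq:rigid}
d(X,Y)=\min\{d(X,Z)+d(Z,Y):Z\in\{0,AB,A,B,A+B,E\}\}.
\end{equation}
Each summand on the right involves only one triple. Finally, $A+B+C+D$ is a sum of two terms of triples, and it contains every term other than $E$.

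Hence $\pi(M)=\Phi(N;a_1,\dots,a_4)$ for a function $\Phi$ which is composed of linear maps, maxima and minima, and does not depend on $\K$. Along each series, $\Phi$ is eventually affine with increment $\Phi(\delta)$. The formulas defining $\Phi$ also hold for $H_\lambda$. For (\ref{eq:rigid}), the only case to check is $X=C$, $Y=D$, where both sides equal $1$. So $\Phi(\delta)=\pi_0$, which proves (\ref{eq:period}).
\end{IEEEproof}

Let $\cal C$ be the cone generated by $\pi_0,\dots,\pi_q$. It is a single rational polyhedral cone, which depends neither on the field nor on the index coding problem. The proof gives a procedure for listing its generators, but we shall not need the list.

\subsection{The necessary condition}
Fix a support graph of $\mathbb I$ which is a $3$-tree. The terms of a bag are formal expressions in its four vertices, and the same expression in different bags is the same term. For an interfering set $I$, let $\Sigma_I$ be the sum of the vertices of ${\cal J}_I$. It is a term of some bag.

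\begin{definition}[Fractional contraction]
A fractional contraction of $\mathbb I$ with rate vector $(r_k)$ is a choice of $\pi_b\in{\cal C}$ for each bag $b$, subject to the following conditions.
\begin{itemize}
\item[(F1)] $\pi_b(E)=1$, and $\pi_b(\{k\})=r_k$ whenever $\{k\}\in b$.
\item[(F2)] If two bags share a triple, their vectors agree on the terms of that triple.
\item[(F3)] $\pi_b(S+S')=\pi_b(S)$ whenever $S,S'\in b$ and $S'\subset S$.
\end{itemize}
A step from $X$ to $Y$, where both are terms of a bag $b$, has length $\pi_b(X+Y)-\pi_b(Y)$. A chain is a sequence of consecutive steps, and its length is the sum of their lengths. The fractional contraction is admissible if, for every conflict $(k,I)$, every chain from $\{k\}$ to $\Sigma_I$ has length at least $r_k$.
\end{definition}

In an ordinary contraction, a path between conflicting messages must keep at least one edge. Admissibility is the fractional form of this requirement, extended to sums and intersections.

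\begin{theorem} \label{thm:nec}
Let $\mathbb I$ have a support graph of treewidth at most three. The rate vector of any linear code for $\mathbb I$, over any finite field, is the rate vector of an admissible fractional contraction.
\end{theorem}
\begin{IEEEproof}
Extend scalars to $\K$, assign $V(S)$ to each $S\in{\cal S}$, and let $\pi_b$ be the profile of the bag $b$ divided by the length $N$ of the code. Then $\pi_b\in{\cal C}$ by Lemma \ref{lem:cone}, and (F1)--(F3) hold. The term $\Sigma_I$ has the value $V(I)$. By the triangle inequality, a chain from $\{k\}$ to $\Sigma_I$ has length at least $d(V_k,V(I))/N=r_k$.
\end{IEEEproof}

\section{Sufficiency of the Condition} \label{sec:suff}
We shall realize each $\pi_b$ by a quadruple and glue the quadruples generically. Lemma \ref{lem:move} then measures each conflict by chains of invariant subspaces. By Lemma \ref{lem:inv}, these chains may pass through members of pencils which are not terms, and admissibility says nothing about them. The following lemma allows us to remove such members.

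\begin{lemma} \label{lem:special}
Let $M=(E;A,B,C,D)$ be discrete. Let $X_\lambda$ and $Y_\lambda$ be the pencils of $(A,B,C)$ and $(A,B,D)$, and let $X$ and $Y$ be terms of these triples respectively. For $\lambda,\mu\notin\{0,1,\infty\}$ and $\sigma\in\{0,1,\infty\}$,
\[
d(X_\sigma,Y)\le d(X_\lambda,Y),\qquad d(X,Y_\sigma)\le d(X,Y_\mu),\qquad d(X_\sigma,Y_\sigma)\le d(X_\lambda,Y_\mu).
\]
\end{lemma}
\begin{IEEEproof}
For a subspace $Z$, let $\bar Z$ be the image of $Z\cap(A+B)$ in $(A+B)/AB=\bar A\oplus\bar B$. For nonzero $\kappa\in\K$, let $\tau_\kappa$ act as $1$ on $\bar A$ and as $\kappa$ on $\bar B$. By (\ref{eq:three}), $X_\kappa$ and $Y_\kappa$ are the full preimages in $A+B$ of $\tau_\kappa\bar C$ and $\tau_\kappa\bar D$. Put $\eta(\kappa)=\dim(\tau_\kappa\bar C\cap\bar D)$.

We first show that $\eta$ is constant on $\K\setminus\{0,1\}$. We have
\[
\Hom(H_\lambda,M)=\{(a,b)\in A\times B:\ a+b\in C,\ a+\lambda b\in D\}.
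\]
Send $(a,b)$ to the class of $a+\lambda b$, which lies in $\tau_\lambda\bar C\cap\bar D$. Since $\lambda\ne1$, the map $(a,b)\mapsto(a+b,a+\lambda b)$ is a bijection of $AB\times AB$. So we can change $a+b$ and $a+\lambda b$ by arbitrary elements of $AB$ without changing the classes of $a$ and $b$. It follows that our map is onto, with kernel isomorphic to $ABC\times ABD$. Thus
\[
\eta(\lambda)=\dim\Hom(H_\lambda,M)-\dim ABC-\dim ABD,
\]
which does not depend on $\lambda$ by Fact \ref{fact:four}. By upper semicontinuity, $\eta(1)$ is at least this constant.

If $Y$ is one of $D(A+B)$, $D(A+B)+AB$, $D$, $D+AB$, then $\bar Y=\bar D$. Every other term of $(A,B,D)$ takes one of the values $0,\ell_0,\ell_\infty,\K^2$ on the summand $\K^2$, so that $\bar Y$ is stable under all $\tau_\kappa$. In both cases
\[
\dim(X_\lambda\cap Y)=\dim(AB\cap Y)+\dim(\tau_\lambda\bar C\cap\bar Y)
\]
is constant for $\lambda\notin\{0,1,\infty\}$. The left side is upper semicontinuous on the projective line, and $\dim X_\lambda$ is constant. This gives the first inequality. The second follows by exchanging $C$ and $D$.

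For the third, note that for every nonzero $\kappa\in\K$,
\[
\dim(X_\lambda\cap Y_\mu)=\dim AB+\eta(\lambda/\mu)\le\dim AB+\eta(1)=\dim(X_\kappa\cap Y_\kappa).
\]
This covers $\sigma=1$, and semicontinuity in $\kappa$ covers $\sigma=0,\infty$.
\end{IEEEproof}

\begin{theorem} \label{thm:suff}
Let $\mathbb I$ have a support graph of treewidth at most three, and let $(\pi_b)$ be an admissible fractional contraction with rational entries. Over every finite field, $\mathbb I$ has a linear code with exactly the same rate vector. If $\cal S$ consists of singletons, the code can be chosen so that the profile of each bag $b$, divided by the code length, is $\pi_b$.
\end{theorem}
\begin{IEEEproof}
Write each $\pi_b$ as a nonnegative rational combination of $\pi_0,\dots,\pi_q$, and let $N$ be a common denominator of all coefficients. By Lemma \ref{lem:cone}, $N\pi_b$ is the profile of a quadruple $M_b\oplus H_b$ in dimension $N$, with $M_b$ discrete and $H_b$ complementary.

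Call a quadruple in $\K^{Nt}$ \textit{allowed} for $b$ if it is isomorphic to the direct sum of $M_b^t$ and some complementary quadruple. Its profile is then $Nt\pi_b$. A \textit{$t$-assignment} is a family $(V_S)_{S\in{\cal S}}$ of subspaces of $\K^{Nt}$ in which every bag is allowed. We show that the $t$-assignments form an irreducible set, and that each conflict is resolved by one of them.

\textit{Step 1: Gluing.} By (F2) and Fact \ref{fact:three}, a triple has the same isomorphism type in all allowed quadruples of all bags which contain it. So $t$-assignments exist, and an allowed choice on the bags of a subtree extends, one bag at a time, to a $t$-assignment.

We claim that the set of $t$-assignments is the image of an irreducible variety. Start with one triple, whose positions are parametrized by $GL_{Nt}(\K)$. Suppose that an irreducible variety $\Omega$ parametrizes the choices made so far, and attach a bag along a triple $T$, whose position is $T(\omega)$ for $\omega\in\Omega$.

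An allowed quadruple for this bag is isomorphic to $(T^0,D_\nu)$, where $T^0$ is a fixed model of the triple. Here $D_\nu$ is fixed in the discrete summand, and in the complementary summand it is the graph of a matrix $\nu$ with $\nu$ and $\nu-1$ invertible. The possible fourth subspaces are thus the $gD_\nu$ with $gT^0=T(\omega)$.

The projection from $\{(\omega,g):gT^0=T(\omega)\}$ to $\Omega$ is a pull-back of the orbit map of $T^0$, which is flat and surjective. It is therefore open and surjective. Its fibres are cosets of the automorphism group of $T^0$, which is irreducible because it is open in a vector space. So the total space is irreducible. Taking its product with the irreducible variety of matrices $\nu$ proves the claim.

\textit{Step 2: One conflict.} Fix a conflict $(k,I)$ and a $1$-assignment in $E=\K^N$. Take a triple $T_0$ containing $\{k\}$, and the path
\[
T_0,\ b_1,\ T_1,\ \dots,\ T_{s-1},\ b_s
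\]
in the tree of bags and triples to a bag $b_s\supseteq{\cal J}_I$. Choose a triple $T_s\neq T_{s-1}$ of $b_s$ such that either ${\cal J}_I\subseteq T_s$ or ${\cal J}_I\supseteq T_{s-1}$. This is possible, since if ${\cal J}_I$ misses a vertex of $T_{s-1}$, we can delete that vertex from $b_s$.

When working in $b_i$, we write $T_{i-1}=(A,B,C)$ and $T_i=(A,B,D)$. We fix a splitting $E=M\oplus H$ of this quadruple into its discrete and complementary summands. For a subspace $Z$ which respects the splitting, $Z_M$ and $Z_H$ are its two parts. Since $H=A_H\oplus B_H$, we can define subalgebras of $\End(E)$ by
\[
{\cal H}_i=\K\cdot1_M\times\End(A_H)\times\End(B_H),\qquad {\cal A}_i=\End(E;T_i).
\]
The algebra ${\cal H}_i$ varies the complementary summand of $b_i$, and ${\cal A}_i$ varies the gluing along $T_i$. We apply Lemma \ref{lem:move} to the sequence ${\cal H}_1,{\cal A}_1,{\cal H}_2,\dots,{\cal A}_{s-1},{\cal H}_s$, with end spaces $U=V_{\{k\}}$ and $\Sigma_I$. We claim that $\Delta\ge\dim U$.

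Consider a sequence
\[
U=X^{(0)},\ Z^{(1)},\ X^{(1)},\ \dots,\ X^{(s-1)},\ Z^{(s)},\ X^{(s)}=\Sigma_I ,
\]
where $Z^{(i)}$ is ${\cal H}_i$-invariant, and $X^{(i)}$ is ${\cal A}_i$-invariant for $0<i<s$. Mark one vertex in each triple as follows. The mark of $T_0$ is arbitrary. In $b_i$, a mark on $A$ or $B$ stays there, and a mark on $C$ passes to $D$.

If $0<i<s$ and $X^{(i)}$ is not the value of a term of $T_i$, it lies in the pencil of $T_i$ by Lemma \ref{lem:inv}. We then replace it by the term $\hat X^{(i)}$ of this pencil which belongs to the marked vertex. In all other cases, put $\hat X^{(i)}=X^{(i)}$. We show that
\begin{equation} \label{eq:step}
d(\hat X,\hat Y)\le d(X,Z)+d(Z,Y),\qquad\text{where }X=X^{(i-1)},\ Z=Z^{(i)},\ Y=X^{(i)} .
\end{equation}
If neither $X$ nor $Y$ was replaced, this is the triangle inequality. If $X$ was replaced, $i=s$ and ${\cal J}_I\supseteq T_{s-1}$, then $\hat X\subseteq A+B\subseteq Y$ and the left side is zero. In the remaining cases, $X$ and $Y$ are terms or pencil members of $T_{i-1}$ and $T_i$. All spaces in (\ref{eq:step}) then respect $E=M\oplus H$, and we treat the two summands separately.
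\begin{itemize}
\item On $M$, the marking ensures that if both spaces were replaced, then $\hat X$ and $\hat Y$ have the same index $\sigma\in\{0,1,\infty\}$ in their pencils. Lemma \ref{lem:special} gives $d(\hat X_M,\hat Y_M)\le d(X_M,Y_M)$, and the triangle inequality completes this part.
\item On $H$, let $\dim H=2m$. Replacement preserves dimensions, so
\[
d(\hat X_H,\hat Y_H)\le\min(\dim X_H,\ 2m-\dim Y_H).
\]
Invariance gives $Z_H\in\{0,A_H,B_H,H\}$. For $Z_H=0$ and $Z_H=H$, the sum $d(X_H,Z_H)+d(Z_H,Y_H)$ equals $\dim X_H$ and $2m-\dim Y_H$ respectively. Now let $Z_H$ be $A_H$ or $B_H$. By (\ref{eq:pencil}), the $H$-part of a space which was replaced is a complement of $Z_H$. So either $d(X_H,Z_H)=m=\dim X_H$ or $d(Z_H,Y_H)=m=2m-\dim Y_H$.
\end{itemize}
This proves (\ref{eq:step}). The terms $\hat X^{(0)},\dots,\hat X^{(s)}$ form a chain from $\{k\}$ to $\Sigma_I$, and the bag $b_i$ has profile $N\pi_{b_i}$. Summing (\ref{eq:step}) and using admissibility gives $\Delta\ge Nr_k=\dim U$.

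By Lemma \ref{lem:move}, for sufficiently divisible $t$ and generic invertible $h_i\in{\cal H}_i\otimes M_t(\K)$ and $g_i\in{\cal A}_i\otimes M_t(\K)$,
\begin{equation} \label{eq:apart}
U^t\cap\gamma_sh_s\Sigma_I^t=0,\qquad\text{where }\gamma_1=1,\quad \gamma_{i+1}=\gamma_ih_ig_i .
\end{equation}
Assign to $b_i$ the quadruple $\gamma_i(A^t,B^t,C^t,h_iD^t)$. Since $h_i$ preserves $A^t$ and $B^t$, this places $T_i$ at $\gamma_ih_iT_i^t$. That equals $\gamma_{i+1}T_i^t$, because $g_i$ preserves $T_i^t$. Hence consecutive bags agree on their common triple.

On $M\otimes\K^t$, the map $h_i$ acts only on the second factor, so the discrete summand is unchanged. The other summand is complementary for $h_i=1$, and hence for generic $h_i$. So each $b_i$ is allowed.

The new value of $\{k\}$ is $U^t$, and the new value of $\Sigma_I$ is $\gamma_sh_s\Sigma_I^t$. The latter is clear if ${\cal J}_I\subseteq T_s$. If ${\cal J}_I\supseteq T_{s-1}$, both spaces equal $\gamma_s((\Sigma_I)_M^t\oplus H^t)$. By Step 1 and (\ref{eq:apart}), we obtain a $t$-assignment with $V_{\{k\}}\cap\Sigma_I=0$.

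\textit{Step 3: All conflicts.} Choose $t$ divisible enough for every conflict. The dimensions of $V_{\{k\}}$ and $\Sigma_I$ are the same in all $t$-assignments. So $V_{\{k\}}\cap\Sigma_I=0$ is a lower bound on the dimension of a sum of assigned subspaces, which is an open condition. By Steps 1 and 2, we have finitely many nonempty open subsets of an irreducible set. They have a common point.

At this point put $V_k=V_{\{k\}}$, a space of dimension $Ntr_k$. By (F3), Definition \ref{def:support} and induction on $|S|$, we have $V_i\subseteq V_S$ for all $i\in S$. Hence $V(I)\subseteq\Sigma_I$, and all conflicts are resolved.

Finally, the assigned subspaces are defined over a finite extension ${\mathbb F}'$ of $\mathbb F$. Regarding their ${\mathbb F}'$-points as vector spaces over $\mathbb F$ multiplies every dimension by $[{\mathbb F}':{\mathbb F}]$. This gives the required code.
\end{IEEEproof}

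\begin{corollary} \label{cor:lp}
Let $\mathbb I$ have a support graph of treewidth at most three. There is a rational polytope whose rational points are exactly the rate vectors of linear codes for $\mathbb I$ over $\mathbb F$, for every finite field $\mathbb F$. It is the projection of a linear program which can be written down in polynomial time from $\mathbb I$ and the support graph.

In particular, suppose that the alignment graph or the incidence graph has treewidth at most three. Then the largest symmetric rate of a linear code is attained and can be computed in polynomial time, and the existence of a vector linear rate $\frac13$ code can be decided in polynomial time.
\end{corollary}
\begin{IEEEproof}
The condition $\pi_b\in{\cal C}$ needs a constant number of nonnegative variables for each bag, and (F1)--(F3) are linear. Admissibility is equivalent to the existence of numbers $\varphi_k(X)$, one for each message $k$ and term $X$, such that
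\begin{align*}
\varphi_k(\{k\})&=0,\\
\varphi_k(Y)&\le\varphi_k(X)+\pi_b(X+Y)-\pi_b(Y)&&\text{for all terms $X,Y$ of each bag $b$},\\
\varphi_k(\Sigma_I)&\ge r_k&&\text{for each conflict $(k,I)$}.
\end{align*}
Indeed, these inequalities telescope along a chain. Conversely, we can let $\varphi_k(X)$ be the least length of a chain from $\{k\}$ to $X$.

This is a rational linear program of polynomial size. Its projection to the rates lies in $[0,1]^n$, and each rational point of the projection has a rational preimage. Theorems \ref{thm:nec} and \ref{thm:suff} complete the proof.
\end{IEEEproof}

In \cite{LK}, a set of messages is called \textit{strictly rate} $\frac1L$ if it spans $L$ dimensions in every scalar rate $\frac13$ code. For cliques, the linear program decides the vector form of this property.

\begin{corollary} \label{cor:strict}
Suppose that the alignment graph has treewidth at most three and that a linear rate $\frac13$ code exists. Let ${\cal W}'$ be a clique of this graph. The values of $\dim V({\cal W}')/t$, over all linear rate $\frac13$ codes of all block lengths $t$, are exactly the rational points of a closed interval. Its endpoints can be computed in polynomial time.
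\end{corollary}
\begin{IEEEproof}
Put $r_k=\frac13$ for all $k$, and project the linear program to $3\pi_b(\sum_{k\in{\cal W}'}\{k\})$ for a bag $b$ containing ${\cal W}'$. Every code gives a point of this interval, by the proof of Theorem \ref{thm:nec}. Every rational point is attained, by the last statement of Theorem \ref{thm:suff}.
\end{IEEEproof}

\section{Hardness of Scalar Rate $\frac13$ Feasibility} \label{sec:hard}
When edges must be contracted fully or not at all, the problem is hard already at treewidth two.

\begin{theorem} \label{thm:hard}
For problems with an outerplanar alignment graph, it is NP-hard to decide whether a scalar rate $\frac13$ code exists over some finite field. It is also NP-hard to decide whether some maximal contraction satisfies the conditions of \cite[Theorem 4]{LK}. Both statements hold even for problems which have a binary rate $\frac13$ code of block length two.
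\end{theorem}
\begin{IEEEproof}
Take a 3-SAT formula in which each clause has three distinct variables. Introduce a message $o$ and, for each clause $c$, messages $a_{c,0},\dots,a_{c,4}$ and $z_{c,0},\dots,z_{c,3}$. Label $a_{c,1},a_{c,2},a_{c,3}$ by the literals of $c$. The conflicts are the following.
\begin{itemize}
\item $(z_{c,i},\{o,a_{c,i},a_{c,i+1}\})$ for $0\le i\le3$.
\item $(a_{c,0},\{o\})$ and $(a_{c,4},\{o,a_{c,0}\})$.
\item $(a,\{a'\})$ whenever $a$ and $a'$ carry opposite literals.
\end{itemize}
Apart from isolated vertices, the alignment graph consists of disjoint paths with all their vertices joined to $o$. It is outerplanar.

Suppose that a scalar code exists, and that in some clause none of the three labelled messages has the same line as $o$. Each set $\{o,a_{c,i},a_{c,i+1}\}$ spans at most a plane. Hence the planes $V(\{o,a_{c,i}\})$, $0\le i\le3$, coincide and contain the line of $a_{c,4}$. This violates a conflict. So every clause has a literal whose message has the line $V_o$. No two such literals are opposite, and the formula is satisfiable.

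Conversely, take a satisfying assignment and a true position $j=j(c)$ in each clause. Give $e_1$ to $o$ and to $a_{c,j}$. Give $e_2+\epsilon e_1$ to $a_{c,i}$ for $i<j$, and $e_3+\epsilon e_1$ for $i>j$, where $\epsilon=1$ if the message carries a negated literal and $\epsilon=0$ otherwise. Each interfering triple lies in a plane, and the corresponding $z_{c,i}$ gets a vector outside it. This is a scalar code over every field.

In the satisfiable case, we can also contract all edges $oa_{c,j(c)}$, and contract each of the two remaining subpaths of each clause to a vertex. The only edges left join these vertices to $o$, and their ends are in conflict. So this contraction is maximal. None of its interfering sets has three elements, and the conditions of \cite[Theorem 4]{LK} hold. Conversely, those conditions give a scalar code, and hence a satisfying assignment.

Finally, for any formula, give $\spn{e_1,e_2}$ to $o$, $\spn{e_3,e_4}$ to $a_{c,0}$ and $\spn{e_5,e_6}$ to $a_{c,4}$. Give $\spn{e_u,e_{u+2}}$ to $a_{c,1}$, and $\spn{e_u,e_{u+4}}$ to each of $a_{c,2}$ and $a_{c,3}$. Here $u=1$ if the message carries a positive literal and $u=2$ otherwise. Each interfering triple spans at most four dimensions, which leaves a plane for $z_{c,i}$. Opposite literals use disjoint coordinates. This is a binary code of block length two.
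\end{IEEEproof}

\begin{remark}
Corollary \ref{cor:lp} fails at treewidth five, because of the non-Fano configuration, whose use in index coding is known \cite{BKL}. Let each of $a,b,c,d$ conflict with every pair of the other three. Let $\{a,b,p\}$, $\{c,d,p\}$, $\{a,c,q\}$, $\{b,d,q\}$, $\{b,c,r\}$, $\{a,d,r\}$ interfere at new messages, and add the conflict $(p,\{q,r\})$. The alignment graph has treewidth five. In a linear rate $\frac13$ code we may take $V_a,V_b,V_c$ to be the three axes of $({\mathbb F}^t)^3$ and $V_d$ its diagonal. Then $V_p$, $V_q$, $V_r$ consist of the vectors $(x,x,0)$, $(x,0,x)$, $(0,x,x)$ respectively. So such a code exists exactly when the characteristic is not two. We do not know whether Corollary \ref{cor:lp} holds at treewidth four.
\end{remark}

\begin{remark}
Corollary \ref{cor:lp} computes rates. We do not claim a polynomial bound on the block length of the codes. We also do not claim that linear codes are optimal in this class. For the instances of \cite{SuJ}, the bound proved there for arbitrary codes is $\frac{11}{28}$, which exceeds the linear capacity $\frac5{13}$.
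\end{remark}

\begin{thebibliography}{99}
\bibitem{BiK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \textit{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, ``Index coding with side information,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Pee} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \textit{Combinatorica}, vol. 16, 1996.
\bibitem{MCJ} H. Maleki, V. R. Cadambe and S. A. Jafar, ``Index coding: An interference alignment perspective,'' arXiv:1205.1483.
\bibitem{Jaf} S. A. Jafar, ``Topological interference management through index coding,'' arXiv:1301.3106.
\bibitem{SuJ} H. Sun and S. A. Jafar, ``Index coding capacity: How far can one go with only Shannon inequalities?'' arXiv:1303.7000.
\bibitem{PrL} P. Krishnan and V. Lalitha, ``A class of index coding problems with rate $\frac13$,'' arXiv:1601.06689.
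\bibitem{LK} V. Lalitha and P. Krishnan, ``Rate $\frac13$ index coding: Forbidden and feasible configurations,'' arXiv:1701.06814.
\bibitem{GP} I. M. Gelfand and V. A. Ponomarev, ``Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space,'' \textit{Colloq. Math. Soc. J\'anos Bolyai}, vol. 5, 1972.
\bibitem{FR} M. Fortin and C. Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \textit{S\'em. Lothar. Combin.}, vol. 52, 2004.
\bibitem{IQS} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, ``Constructive non-commutative rank computation is in deterministic polynomial time,'' arXiv:1512.03531.
\bibitem{Pl} ``Planar counterexamples to the Li--Li conjecture,'' arXiv:2612.32026.
\bibitem{Sun} H. Sun, ``Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio,'' arXiv:2610.42023.
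\bibitem{Tw} ``Efficient algorithms for minrank and index coding for low-treewidth graphs,'' arXiv:2612.09939.
\bibitem{Bod} H. L. Bodlaender, ``A linear-time algorithm for finding tree-decompositions of small treewidth,'' \textit{SIAM J. Comput.}, vol. 25, 1996.
\bibitem{Ded} R. Dedekind, ``\"Uber die von drei Moduln erzeugte Dualgruppe,'' \textit{Math. Ann.}, vol. 53, 1900.
\bibitem{CB} W. Crawley-Boevey, \textit{Lectures on Representations of Quivers}, lecture notes, Oxford, 1992.
\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489.
\end{thebibliography}
\end{document}
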